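# When Is the Spherical Design Optimal for Sparse Huber Regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**
We ask which matrices make $K$-sparse minimization of the Huber loss most robust when a fraction $\varepsilon$ of the data is arbitrary and the number of observations is unrestricted. For sparse vectors that fit at least as well as the true one, the sharp error constant is determined by a null space constant in dimension $n=2K$. The natural candidate for minimizing it is the design with rows uniformly distributed on a sphere. We prove that the set of $\varepsilon\in(0,1)$ for which this design is exactly optimal has Lebesgue measure tending to one as $n\to\infty$. We also prove that this set is nowhere dense for every $n\ge3$. For the breakdown point, the sphere is not optimal when $n=4$, but it is optimal up to $O(n^{-B})$ for every $B$.

**Keywords** Huber loss function · Sparse solution of linear systems · Optimal design · Breakdown point · Small divisors · Neighborly polytope

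**Mathematics Subject Classification** 62J05 · 62K05 · 52B12 · 90C26

## 1 Introduction

Estimating a sparse vector from linear measurements with gross errors calls for a robust loss and a restriction on the support. Akkaya and Pınar [1] combined the Huber loss [2] with the $\ell_0$-norm and described the local and global minimizers for a given matrix. Their motivation was robustness. The present paper asks how robust such minimizers can be, and which matrices are best.

At a fixed design, robustness of Huber and $\ell_1$ regression depends on the largest share of $\|Au\|_1$ that a given number of rows can carry [3,4]. This share is the null space constant of compressed sensing [5], and breakdown occurs when it passes $1/2$. For Gaussian matrices with many rows, this happens at an outlier fraction of about $0.239$ [6,7].

Minimizing the constant over all matrices is also an old problem in geometry. The minimum is a Gelfand number, and it determines how neighborly a centrally symmetric polytope can be [10]. McMullen and Shephard [8] solved the neighborliness problem for $n\le2$ unknowns. For larger $n$, Schneider [9] obtained the bound given by rows spread evenly over a sphere. The exact values for $n\ge3$ are listed as open in [11, Problem 3.4].

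Symmetry suggests that the sphere is always optimal. We show that the answer depends on arithmetic properties of the outlier fraction. Our contributions, all with no restriction on the number of rows, are as follows.

- For every $n\ge3$, we construct designs that beat the sphere for an open dense set of outlier fractions (Sect. 4).
- For large $n$, we prove that no design beats the sphere under two explicit non-resonance conditions. This covers a set of fractions whose measure tends to one, and gives the exact optimal constant there (Sects. 5 and 6).
- For the breakdown point, we show that Schneider's bound is not sharp for $n=4$, although it is sharp to every order in $1/n$ (Sect. 7).

We use Forster's position [12] together with a random direction, as Klartag [13] did in his study of marginals. We also use positive definite kernels in the manner of [14]. Dense exceptional sets of radii and small denominators are known for linear integral transforms on the sphere [15,16]. Here they decide the global solution of a nonlinear extremal problem.

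## 2 Preliminaries

Let $A\in\mathbb R^{M\times N}$, $d\in\mathbb R^M$ and $\gamma>0$. Put $\psi(r)=r^2/(2\gamma)$ for $|r|<\gamma$, and $\psi(r)=|r|-\gamma/2$ otherwise. We consider

$$\min\ \Psi(u):=\sum_{i=1}^M\psi((Au-d)_i)\quad\text{subject to}\quad\|u\|_0\le K. \tag{1}$$

A global minimizer of $\Psi+\beta\|\cdot\|_0$ with $K$ nonzero entries solves (1).

Write $\operatorname{avg}$ for an average over row indices. For $v\in\mathbb R^M$ define

$$T_\varepsilon(v)=\max_{0\le h_i\le1,\ \operatorname{avg}h_i\le\varepsilon}\operatorname{avg}h_i|v_i|=\min_{s\ge0}\big\{\varepsilon s+\operatorname{avg}(|v_i|-s)_+\big\}.$$

A *design* is an injective matrix $X\in\mathbb R^{M\times n}$. Its *null space constant* and the optimal constant are

$$\kappa(X,\varepsilon)=\max_{\theta\ne0}\frac{T_\varepsilon(X\theta)}{T_1(X\theta)},\qquad \kappa_n^*(\varepsilon)=\inf_{M,X}\kappa(X,\varepsilon).$$

Since $T_\varepsilon\le T_{\varepsilon'}\le(\varepsilon'/\varepsilon)T_\varepsilon$ for $\varepsilon\le\varepsilon'$, both are continuous in $\varepsilon>0$. The first is also continuous in $X$.

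### 2.1 The Spherical Design

Let $n\ge3$, let $\theta$ be uniform on $S^{n-1}$, let $t$ be one of its coordinates, and put $Z=\sqrt n\,t$. The density of $|t|$ is $\varrho(t)=\varrho(0)(1-t^2)^{(n-3)/2}$, with $\varrho(0)\asymp\sqrt n$. Given $\varepsilon\in(0,1)$, define $\varphi,\chi\in(0,\pi/2)$, $\tau$ and $\kappa$ by

$$\varepsilon=\mathbb P(|t|>\sin\varphi),\quad \cos\chi=\cos^{(n-2)/2}\varphi,\quad\tau=\sqrt n\sin\varphi,\quad \kappa=\kappa_n(\varepsilon)=\cos^{n-1}\varphi .$$

Then $\mathbb E|Z|1_{|Z|>\tau}=\kappa\,\mathbb E|Z|$. Hence the 1-Lipschitz function

$$H(z)=(|z|-\tau)_+-\kappa|z|+\varepsilon\tau$$

satisfies $\mathbb EH(Z)=0$.

**Lemma 2.1** *Let $x\in\mathbb R^n$ be a bounded random vector and let $s\ge0$ be continuous on the sphere. Suppose that for every unit vector $\theta$,*

$$\varepsilon s(\theta)+\mathbb E_x(|\langle x,\theta\rangle|-s(\theta))_+-\kappa'\,\mathbb E_x|\langle x,\theta\rangle|<0. \tag{2}$$

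*Then $\kappa_n^*(\varepsilon)<\kappa'$. In particular, $\kappa_n^*\le\kappa_n$.*

*Proof* Take many independent copies of $x$ as rows and apply the uniform law of large numbers. For the last claim, take $x$ uniform on the sphere, $s=\sin\varphi$ and any $\kappa'>\kappa$. □

### 2.2 Spherical Harmonics

Let $P_\ell$ be the Gegenbauer polynomial determined by

$$(1-t^2)P_\ell''-(n-1)tP_\ell'+\lambda_\ell P_\ell=0,\qquad P_\ell(1)=1,\qquad\lambda_\ell=\ell(\ell+n-2).$$

The harmonics of degree $\ell$ have dimension $D_\ell$, where $\binom{\ell+n-2}{\ell}\le D_\ell\le\binom{\ell+n}{\ell}$. The polynomials $p_\ell=\sqrt{D_\ell}P_\ell$ are orthonormal for the law of $t$. We use the following standard facts [17].

**(F1)** The degree $\ell$ component of $g(\langle y,\cdot\rangle)$ is $\mathbb E[gp_\ell]\,p_\ell(\langle y,\cdot\rangle)$, and $\mathbb E\,p_\ell(\langle y,\theta\rangle)p_\ell(\langle y',\theta\rangle)=P_\ell(\langle y,y'\rangle)$. On harmonics of degree $\ell$, convolution with $g$ has eigenvalue $\mathbb E[gP_\ell]$. Averaging over the points at angle $s$ has eigenvalue $P_\ell(\cos s)$.

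**(F2)** $P_\ell(\cos x)=\mathbb E(\cos x+iu\sin x)^\ell$, where $u$ is a coordinate of a uniform point of $S^{n-2}$. Also $\mathbb P(1-u^2\le\eta)\le\eta^{(n-2)/2}$.

**(F3)** $tP_\ell=\frac{\ell+n-2}{2\ell+n-2}P_{\ell+1}+\frac{\ell}{2\ell+n-2}P_{\ell-1}$. Also, $P_j^2$ is a convex combination of $P_0,P_2,\dots,P_{2j}$, in which $P_i$ has coefficient $D_i\mathbb E[P_j^2P_i]\le D_i/D_j$.

**(F4)** A harmonic $Y$ of degree $\ell$ satisfies $\|Y\|_4\le3^{\ell/2}\|Y\|_2$. This is Gaussian hypercontractivity [18] applied to its homogeneous extension.

For even $J$ we have

$$v_J:=\mathbb Et^J=\prod_{0\le i<J/2}\frac{2i+1}{n+2i}\le\min\{(J/n)^{J/2},\,(1+J/n)^{-(n-1)/2}\}. \tag{3}$$

For even $\ell\ge2$, integrating the differential equation once and twice gives

$$\alpha_\ell:=\mathbb E[1_{|Z|>\tau}P_\ell]=\frac{\kappa\varrho(0)P_\ell'(\sin\varphi)}{\lambda_\ell},\qquad h_\ell:=\mathbb E[H(Z)P_\ell]=\frac{\sqrt n\,\kappa\varrho(0)P_\ell(0)}{\lambda_\ell-n+1}(1-S_\ell), \tag{4}$$

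where $S_\ell=\cos^2\varphi\,P_\ell''(\sin\varphi)/P_\ell''(0)$. The numbers $1-S_\ell$ are the small divisors of the problem. Further elementary estimates are collected in Lemma A.1 of the Appendix.

## 3 Sparse Minimizers and Optimal Designs

Assume that $N\ge2K$ and that any $2K$ columns of $A$ are independent. Consider data $d=Au^\circ+z+\xi$, where $\|u^\circ\|_0\le K$, $\|z\|_0\le k$ and $\xi$ is arbitrary noise. Put $\kappa_A=\max_{|\omega|=2K}\kappa(A_\omega,k/M)$, where $A_\omega$ consists of the columns indexed by $\omega$. The next result adapts the usual null space argument [5].

**Proposition 3.1** *If $\kappa_A<1/2$, then every $K$-sparse $\hat u$ with $\Psi(\hat u)\le\Psi(u^\circ)$, and so every global minimizer of (1), satisfies*

$$\|A(\hat u-u^\circ)\|_1\le\frac{2\|\xi\|_1+M\gamma/2}{1-2\kappa_A}.$$

*Over all such data and all $K$-sparse $\hat u$ with $\Psi(\hat u)\le\Psi(u^\circ)$, the factor $2/(1-2\kappa_A)$ is the smallest possible, whatever the additive constant. If $\kappa_A>1/2$, the error of global minimizers is unbounded even for $\xi=0$.*

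*Proof* Let $x=A(\hat u-u^\circ)$ and let $S$ be the support of $z$. Since $|r|-\gamma/2\le\psi(r)\le|r|$,

$$(1-2\kappa_A)\|x\|_1\le\|x_{S^c}\|_1-\|x_S\|_1\le2\|\xi\|_1+M\gamma/2 .$$

Conversely, choose $K$-sparse $u',u''$ and $|S|=k$ such that $x=A(u'-u'')$ has $\|x\|_1=1$ and $\|x_S\|_1=\kappa_A$. Take $u^\circ=Ru''$, $z=Rx_S$ and $\xi=Ra\,x_{S^c}$, with $0\le a<1$. If $2a(1-\kappa_A)>1-2\kappa_A$, then $\Psi(u^\circ)-\Psi(Ru')$ grows linearly in $R$. Letting $R\to\infty$ proves sharpness. If $\kappa_A>1/2$, we may take $a=0$, and the last claim follows because $\Psi$ is Lipschitz. □

Our main result concerns the set

$$\mathcal E_n=\{\varepsilon\in(0,1):\kappa_n^*(\varepsilon)=\kappa_n(\varepsilon)\}$$

of outlier fractions at which the sphere is exactly optimal.

**Theorem 3.1** *(i) For every $n\ge3$, the set $\mathcal E_n$ is closed and nowhere dense in $(0,1)$.*

*(ii) The Lebesgue measure of $\mathcal E_n$ tends to $1$ as $n\to\infty$.*

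**Corollary 3.1** *Let $K\ge2$, $\varepsilon\in\mathcal E_{2K}$ and $\kappa_{2K}(\varepsilon)<1/2$. As $M\to\infty$ and $k/M\to\varepsilon$, with any $N\ge2K$, the infimum over $A$ of the factor in Proposition 3.1 tends to $2/(1-2\cos^{2K-1}\varphi)$.*

*Proof* We always have $\kappa_A\ge\kappa_{2K}^*(k/M)$. Conversely, repeat the rows of a nearly optimal design and add a bounded number of zero rows. Then multiply on the right by a $2K\times N$ Vandermonde matrix with distinct nodes. □

*Remark 3.1* By [1, Sect. 4], the local minimizers of $\Psi+\beta\|\cdot\|_0$ are the minimizers of $\Psi$ on coordinate subspaces. If $u^\circ$ and $\hat u$ are restricted to a fixed support $\omega$, Proposition 3.1 holds with $\kappa(A_\omega,k/M)$. This gives the same design problem with $n=|\omega|$.

## 4 Designs That Beat the Sphere

Put $t_0=\sin\varphi$ and $q=t_0\varrho(t_0)$.

**Proposition 4.1** *Let $\ell\ge2$ be even, and put $\alpha=\alpha_\ell$, $h=h_\ell/\tau$ and $g=hP_\ell(t_0)-\alpha(\alpha+h)/q$. If $|g|>|h|$ and $\alpha_2,\alpha_4,\dots,\alpha_{2\ell}$ are nonzero, then $\kappa_n^*(\varepsilon)<\kappa_n(\varepsilon)$.*

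*Proof* Let $Y$ be a harmonic of degree $\ell$ with $\|Y\|_2=1$. Let $Q$ be a polynomial of mean zero, to be chosen below. For small $\eta$, draw a direction $y$ with density $1+\eta(\alpha+h)Y+\eta^2Q$, and put

$$x=\frac{1+\eta\alpha Y(y)}{1+\eta(\alpha+h)Y(y)+\eta^2Q(y)}\,y,\qquad s(\theta)=t_0(1-\eta gY(\theta)).$$

Now let $y$ be uniform and write $t=\langle y,\theta\rangle$. For $\kappa'=\kappa$, the left side of (2) equals

$$\varepsilon s(\theta)+\mathbb E_y\big(|t|-t_0+\eta r_1+\eta^2r_2+O(\eta^3)\big)_+-\kappa\,\mathbb E_y|t|(1+\eta\alpha Y(y)),$$

where

$$r_1=(\alpha|t|-(\alpha+h)t_0)Y(y)+t_0gY(\theta),\qquad r_2=t_0\big(g(\alpha+h)Y(\theta)Y(y)-Q(y)\big).$$

The term of order zero vanishes. So does the term of order one, by (F1) and the identity $\mathbb E[|t|(1_{|t|>t_0}-\kappa)P_\ell]=t_0(\alpha+h)$.

The function $a\mapsto(a+b)_+-a_+-b1_{a>0}$ is supported on $|a|\le|b|$ and has integral $b^2/2$. Therefore the expression is, uniformly in $\theta$,

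$$t_0\eta^2\big(V(\theta)-\mathbb E_y[1_{|t|>t_0}Q(y)]\big)+o(\eta^2),$$

where

$$V(\theta)=g\alpha(\alpha+h)Y(\theta)^2+\tfrac q2\,\mathbb E_y\big[(gY(\theta)-hY(y))^2\,\big|\,|t|=t_0\big].$$

By (F1), $V$ is an even polynomial of degree at most $2\ell$, with mean $\frac q2(h^2-g^2)<0$. Since $\alpha_2,\dots,\alpha_{2\ell}\neq0$, we can choose $Q$ so that $\mathbb E_y[1_{|t|>t_0}Q]=V-\mathbb EV$. Lemma 2.1 completes the proof. □

*Proof of Theorem 3.1(i)* Continuity shows that $\mathcal E_n$ is closed. Fix $n$ and a nondegenerate compact interval of angles in $(0,\pi/2)$. On it, $\cos\chi$ stays away from $0$ and $1$. By Lemma A.1(iv), for large even $\ell$ the function $1-S_\ell$ has a zero in the interior, and $\alpha_\ell\ne0$ at that zero. Thus $|g|>|h|$ nearby. Each $\alpha_j$ has finitely many zeros, so Proposition 4.1 applies at some angle of the interval. □

*Example 4.1* Let $n=4$, $\kappa=1/2$ and $\ell=8$. Put $a=4t_0^2=4-2^{4/3}\in(1.4801,1.4802)$. Then $a^3=12a^2-48a+48$ and $9P_8(t_0)=a^4-7a^3+15a^2-10a+1$. The condition $|g|>|h|$ is homogeneous, so we may divide $\alpha,h,q$ by $\kappa\varrho(0)/t_0$. Formula (4) then gives

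$$\alpha=\frac{a(54a^2-324a+364)}{720}>0.0056,\qquad |h|=\frac{a\,|238a^2-1668a+1948|}{55440}<1.6\cdot10^{-5},$$

and $q=2^{2/3}-1<0.588$. Hence $\alpha(\alpha+h)/q>5\cdot10^{-5}>2|h|$, which implies $|g|>|h|$.

For even $j\ge2$, $P_j'(t)/t$ is a rational polynomial in $4t^2$ with only real roots. Since $a$ has nonreal conjugates, $\alpha_j\ne0$. The sphere is therefore not optimal in this case.

## 5 Necessary Conditions for Beating the Sphere

Fix a compact interval $I\subset(0,\infty)$ and a number $\zeta>0$. From now on $\tau\in I$ and $n$ is large. Constants $c,C>0$ depend only on $I$ and $\zeta$. Our first non-resonance condition, for even $\ell\ge4$, is

$$|1-S_\ell|\ge\zeta\ell^{-6}. \tag{N1}$$

By (4) and Lemma A.1(i), it implies $\sqrt{D_\ell}\,|h_\ell|\ge c\ell^{-9}$.

### 5.1 Normalization

Suppose that $\kappa(X,\varepsilon)<\kappa$. After a small perturbation, any $n$ rows of $X$ are independent. Forster's theorem [12] then provides an invertible change of variables after which the unit row directions satisfy $\operatorname{avg}y_iy_i^T=\mathrm{Id}/n$. Thus, for unit vectors $\theta$,

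$$(X\theta)_i=w_iZ_i,\qquad w_i>0,\qquad Z_i=\sqrt n\langle y_i,\theta\rangle,\qquad\operatorname{avg}Z_i^2=1 .$$

Put $\rho_{ij}=\langle y_i,y_j\rangle$, $G(s)=\operatorname{avg}1_{w_i|Z_i|>s}$ and $\bar G=\mathbb EG$. Rescale $X$ so that $\bar G(\tau)=\varepsilon$, and define

$$\Gamma=\mathbb E\Big[\int_0^\tau(\varepsilon-G(s))_+\,ds+\int_\tau^\infty(G(s)-\varepsilon)_+\,ds\Big]. \tag{5}$$

Let $\tilde w_i=w_i$ if $|w_i-1|\le1/2$, and $\tilde w_i=1$ otherwise. Set $f(\theta)=\operatorname{avg}H(\tilde w_iZ_i)$.

**Lemma 5.1** *We have $0<\Gamma\le Cn^{-1/2}$ and $\|f\|_\infty\le C$. Each of the following is at most $C\Gamma$:*

$$\|f\|_1,\qquad\operatorname{avg}(\tilde w_i-1)^2,\qquad\operatorname{avg}1_{\tilde w_i\ne w_i},\qquad\kappa-\kappa(X,\varepsilon).$$

*Proof* The convex function

$$\Phi(s)=\varepsilon s+\operatorname{avg}(w_i|Z_i|-s)_+-\kappa\operatorname{avg}w_i|Z_i|$$

has derivative $\varepsilon-G(s)$. The bracket in (5) is therefore $\Phi(\tau)-\min\Phi$. Moreover,

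$$\min\Phi\le-(\kappa-\kappa(X,\varepsilon))\operatorname{avg}w_i|Z_i|<0. \tag{6}$$

The convex function $w\mapsto\mathbb EH(wZ)$ and its derivative vanish at $1$, and its second derivative is at least $c$ on $[1/2,3/2]$. With $\Omega=\operatorname{avg}\min\{(w_i-1)^2,|w_i-1|\}$, we obtain

$$c\Omega\le\mathbb E\Phi(\tau)<\Gamma,\qquad\|\Phi(\tau)\|_1\le2\Gamma. \tag{7}$$

By (F2), $|P_\ell(\rho)|\le\rho^2+1/(n-1)$ for even $\ell\ge2$. Also $\operatorname{avg}_j\rho_{ij}^2=1/n$. Expanding $G(s)$ by (F1) and using $2|ab|\le a^2+b^2$ gives $\operatorname{Var}G(s)\le3\bar G(s)/n$.

The first integral in (5) thus contributes at most $Cn^{-1/2}$. For $s\ge\tau$, the quantity $\mathbb E(G(s)-\varepsilon)_+$ is at most the standard deviation of $G(s)$. If $\bar G(s)\le\varepsilon/2$, it is also at most $C\operatorname{Var}G(s)$. So it is always at most $Cn^{-1/2}\bar G(s)$.

Since $\int\bar G\le\operatorname{avg}w_i\le2+\Omega$, we get $\Gamma\le Cn^{-1/2}(1+\Gamma)$. This proves the bound on $\Gamma$. The remaining claims follow from (6), (7), $\operatorname{avg}|w_i-\tilde w_i|\le2\Omega$ and $\operatorname{avg}Z_i^2=1$. □

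Let $f_\ell$ be the degree $\ell$ component of $f$; only even degrees occur. Define nonnegative numbers by

$$m_\ell^2=\operatorname{avg}P_\ell(\rho_{ij})=\|\operatorname{avg}p_\ell(\langle y_i,\cdot\rangle)\|_2^2,\qquad o_\ell^4=\operatorname{avg}P_\ell(\rho_{ij})^2.$$

Then $m_2=0$ and $o_\ell\le1$. If $g$ is 1-Lipschitz on $[1/2,3/2]$, (F1) and the Cauchy–Schwarz inequality give

$$\|\operatorname{avg}(g(\tilde w_i)-g(1))\,p_\ell(\langle y_i,\cdot\rangle)\|_2\le C\Gamma^{1/2}o_\ell. \tag{8}$$

Apply this with $g(w)=\mathbb E[H(wZ)p_\ell]$. Whenever (N1) holds at $\ell$, it follows that

$$m_\ell\le C\ell^9(\|f_\ell\|_2+\Gamma^{1/2}o_\ell)\le C\ell^9\Gamma^{1/2}. \tag{9}$$

### 5.2 A Large Harmonic Component Is Necessary

Consider a sequence of designs as above, with $n\to\infty$, and a parameter $\Lambda\to\infty$. Call a quantity *negligible* if it is $O(\Lambda^{-B})$ for every fixed $B$.

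Let $(\mathsf X_i)$ be the walk on the nonnegative integers that starts at $0$ and has the transition probabilities of the recurrence in (F3). Then $t^J=\sum_j\mathbb P(\mathsf X_J=j)P_j(t)$.

**Proposition 5.1** *Let $L\le J\le\Lambda^3$, with $J$ even. Assume that:*

*(a) $\Gamma\ge\max\{e^{-\Lambda},\Lambda^{-n}\}$;*

*(b) $\Gamma$, $v_J/\Gamma$ and $\pi_0:=\mathbb P(\max_{i\le J}\mathsf X_i>L)$ are negligible;*

*(c) (N1) holds for all even $\ell$ with $4\le\ell\le J$.*

*Then $\max_{2\le\ell\le L}\|f_\ell\|_2^2/\Gamma$ is not negligible.*

*Proof* Suppose that it is negligible. Put $R_J=\operatorname{avg}\rho_{ij}^J=\sum_jc_jm_j^2$, where $c_j=\mathbb P(\mathsf X_J=j)$.

*Step 1: degrees above $L$.* Let $\ell>L$ be even. Since $\mathsf X_i^2-i$ is a submartingale, the hitting time of $\ell$ has mean at most $\ell^2$. It therefore lies in $[J,4\ell^2]$ with probability at least $1/2$. For even $i\ge J$ we have $\mathbb P(\mathsf X_i=\ell)m_\ell^2\le R_i\le R_J$. Summation gives

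$$m_\ell^2\le8\ell^2R_J\qquad(\ell>L). \tag{10}$$

By (9), $R_J\le\Lambda^C\Gamma$. Hence $m_\ell^2\le\Lambda^C\Gamma$ for even $\ell\in[2,2\Lambda^{10}]$, and (F3) yields

$$o_\ell\le D_\ell^{-1/4}+\Lambda^C\Gamma^{1/4}\qquad(\ell\le\Lambda^{10}). \tag{11}$$

We have $c_0=v_J$ and $c_j\le\min\{1,D_jv_J\}\le(D_jv_J)^{1/2}$. Thus (9) and (11) give

$$R_J\le v_J+\Lambda^C\Big(\max_{2\le\ell\le L}\|f_\ell\|_2^2+\Gamma v_J^{1/2}+\Gamma^{3/2}+\pi_0\Gamma\Big).$$

So $R_J/\Gamma$ is negligible.

For $\ell>\Lambda^{10}$, (F2) with $\eta=\Lambda^{-6}$ gives

$$|P_\ell(\rho)|\le\Lambda^{-3(n-2)}+e^{-\Lambda^4(1-\rho^2)/2}\le\rho^J+2\Gamma^2. \tag{12}$$

For the last inequality, use (a) and treat $\rho^2\ge1/2$ and $\rho^2<1/2$ separately.

*Step 2: estimating $\Gamma$.* We have $G(s)\le C\Gamma+9/(4s^2)<\varepsilon$ beyond a constant $s_0>\max I$. Also $-\bar G'\ge c$ on $(0,s_0]$. Consequently,

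$$\Gamma\le\mathbb E\int_0^{s_0}\big(|G(s)-\bar G(s)|-c|s-\tau|\big)_+ds. \tag{13}$$

Let $g_\ell(s)=\mathbb E[1_{|Z|>s}p_\ell]$ and write $G-\bar G=U_1+U_2$, where

$$U_1(s)=\sum_{2\le\ell\le\Lambda^{10}}\operatorname{avg}g_\ell(s/\tilde w_i)\,p_\ell(\langle y_i,\theta\rangle).$$

Sums here run over even $\ell$. We have $U_1(0)=0$. By Lemma A.1(ii), $|g_\ell'|+|g_\ell''|\le C\ell^2$ on $[0,2s_0]$. Apply (8) to each term of $U_1'$, and then use (9)–(11):

$$\Big\|\sup_{s\le s_0}|U_1(s)|\Big\|_2\le C\sum_{2\le\ell\le\Lambda^{10}}\ell^2(m_\ell+\Gamma^{1/2}o_\ell)\le\Gamma^{1/2}\Big(C\sum_{\ell\ge2}\ell^{11}D_\ell^{-1/4}+o(1)\Big).$$

The last series tends to zero as $n\to\infty$, by dominated convergence.

Replacing $w_i$ by $\tilde w_i$ changes $G$ by at most $C\Gamma$. Hence (F1), (12) and Bessel's inequality give $\mathbb EU_2(s)^2\le\sigma^2:=C(R_J+\Gamma^2)$. Splitting $c|s-\tau|$ equally between $U_1$ and $U_2$ in (13), we obtain

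$$\Gamma\le C\,\mathbb E\sup U_1^2+C\int_0^{s_0}\min\Big\{\sigma,\frac{\sigma^2}{|s-\tau|}\Big\}ds\le o(\Gamma)+C\sigma^2\log(1/\Gamma)=o(\Gamma).$$

This contradicts $\Gamma>0$. □

## 6 Global Optimality of the Sphere

The second non-resonance condition is

$$\min\{|\sin j\varphi|,\ |\sin(j\varphi+\chi)|\}\ge(n|j|)^{-6}\quad\text{for all integers }j\ne0. \tag{N2}$$

**Theorem 6.1** *There is $n_0=n_0(I,\zeta)$ with the following property. If $n\ge n_0$, $\tau\in I$, (N1) holds for all even $\ell\ge4$, and (N2) holds, then $\kappa_n^*(\varepsilon)=\cos^{n-1}\varphi$.*

For small $\zeta$, Lemma A.2 shows that these conditions exclude a subset of $I$ of measure $O_I(\sqrt\zeta)+o(1)$. The map $\tau\mapsto\varepsilon$ is uniformly Lipschitz and converges to the two-sided Gaussian tail. Letting $n\to\infty$, then $\zeta\to0$, and then $I\uparrow(0,\infty)$ proves Theorem 3.1(ii).

Suppose that Theorem 6.1 fails. Then there are designs as in Sect. 5 along a sequence $n\to\infty$. After passing to a subsequence, $\Gamma$ lies in one of three ranges. In each range we contradict Proposition 5.1. Put $c_*=e^{-20}$.

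### 6.1 The First Range

Assume $\Gamma\ge e^{-c_*n}$. Take $\Lambda=\log(1/\Gamma)$ and $J=L=2\lceil\Lambda/10\rceil$. Then $\pi_0=0$, and (3) gives $v_J\le\Gamma^2$. So (a)–(c) hold. By (F4) and duality, for $\ell\le L$,

$$\|f_\ell\|_2^2\le3^\ell\|f\|_{4/3}^2\le C3^\ell\Gamma^{3/2}\le C\Gamma^{5/4}. \tag{14}$$

This is the required contradiction.

### 6.2 The Second Range

From now on $\Gamma<e^{-c_*n}$. Let $\delta\in(0,10^{-4})$ be an absolute constant, to be fixed in Sect. 6.3, and let $\delta'=\delta/60$. In both remaining ranges take

$$\Lambda=n\Gamma^{-1/n},\qquad J=2\lceil\Lambda^{2+2\delta'}/n\rceil,\qquad L=\Lambda^{1+2\delta'},\qquad\ell_0=\lfloor\Lambda^{1-\delta'}\rfloor.$$

Condition (a) holds and $\Gamma$ is negligible. By (3), $v_J\le\Gamma\Lambda^{1-\delta'(n-1)}$. Above level $L/2$, the walk has drift at most $n/L$ per step, and $nJ/L=o(L)$. Azuma's inequality therefore gives $\pi_0\le J^2e^{-cL^2/J}$, which is negligible. Thus (a)–(c) hold.

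For a unit vector $\theta_0$, write $a_j=\operatorname{avg}P_j(\langle y_i,\theta_0\rangle)$. By (F1) and (9),

$$|a_j|\le m_j\le Cj^9\Gamma^{1/2}\qquad(j\ge2\text{ even}). \tag{15}$$

The second range is $\Lambda\le n^{1/\delta}$. Fix $B>0$ and put $E=\{|f|>n^{-B}\}$. We will show that $E$ occupies very little of any sphere of a certain small radius.

*Step 1: removing low frequencies.* For $x\in\mathbb R^n$ and uniform $y$, let

$$g_\nu(x)=\operatorname{avg}\cos(\nu\langle y_i,x\rangle)-\mathbb E_y\cos(\nu\langle y,x\rangle).$$

The identity $|z|=\frac2\pi\int_0^\infty(1-\cos\nu z)\nu^{-2}d\nu$ and Lemma 5.1 give, uniformly in $\theta$,

$$f(\theta)=\frac2\pi\int_0^\infty\frac{\kappa-\cos\nu\tau}{\nu^2}\,g_\nu(\sqrt n\theta)\,d\nu+O(\Gamma^{1/2}). \tag{16}$$

Use $\binom{n+\ell_0}{n}\le r^{-n}(1-r)^{-\ell_0}$ with $r=e^{c_*/2}\Gamma^{1/n}$. Since $r\le e^{-c_*/2}$ and $r\ell_0=o(n)$, this gives $D_{\ell_0}\Gamma\le e^{-cn}$.

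For $\nu\le\nu_0:=\ell_0/(6\sqrt n)$, the function $\cos(\nu\sqrt nt)$ is within $2^{-\ell_0}$ on $[-1,1]$ of its Taylor polynomial of degree $\ell_0$. Expand that polynomial in the $p_j$ and apply (15). This gives $|g_\nu(\sqrt n\theta)|\le e^{-\sqrt n}$. We also have $|g_\nu(\sqrt n\theta)|\le\nu^2$.

Let $f^\sharp(x)$ be the part $\nu>\nu_0$ of the integral term in (16), with $x$ in place of $\sqrt n\theta$. We have shown that $f(\theta)-f^\sharp(\sqrt n\theta)$ is uniformly negligible. Moreover, $|f^\sharp(x)-f^\sharp(x')|\le C\|x-x'\|^{1/2}$.

*Step 2: random perturbations.* Define a small angle $s$ by $\sin s=(\log n)/\nu_0$. Put $p=\lceil n^{1/5}\rceil$ and $b=2\lceil n^{3/10}\rceil$.

By (3) and (9), $R_b\le2(b/n)^{b/2}$. Draw $2p$ independent directions, either all from the $y_i$ or all uniformly. By Markov's inequality, outside an event of probability $e^{-b}$ their pairwise inner products are at most $1/(4p)$ in absolute value. Every signed sum of these directions then has squared norm at least $p$.

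Let $z$ be a standard Gaussian vector. Expanding the $2p$-th power of each of the two terms in $g_\nu$ gives, for all $x_0$ and $\nu\ge\nu_0$,

$$\|g_\nu(x_0+z\sin s)\|_{2p}\le2\big(e^{-p(\log n)^2/2}+e^{-b}\big)^{1/(2p)}.$$

This is negligible. Minkowski's and Markov's inequalities now give

$$\mathbb P\big(|f^\sharp(x_0+z\sin s)|>n^{-B}/4\big)\le e^{-2p}.$$

Take $x_0=\sqrt n\,\theta_0\cos s$. Write $z=z_0\theta_0+rv$, with $r\ge0$ and $v$ a uniform unit vector orthogonal to $\theta_0$. The event $|z_0|+|r-\sqrt n|\le n^{-3B}$ is independent of $v$ and has probability at least $cn^{-6B}$. By Step 1, for every $\theta_0$ and large $n$,

$$\mathbb P_v(\theta_0\cos s+v\sin s\in E)\le e^{-p}. \tag{17}$$

*Step 3: conclusion.* Let $\mathcal M$ average over the points at angle $s$. By (17),

$$\|\mathcal M(f1_E)\|_2^2\le\|f\|_1\|\mathcal M(f1_E)\|_\infty\le C\Gamma e^{-p}.$$

For $\ell\le L$, we have $\lambda_\ell s^2/n\le C\Lambda^{6\delta'}\log^2n\le Cn^{1/10}\log^2n$. Lemma A.1(v) gives $P_\ell(\cos s)\ge e^{-o(p)}$. By (F1),

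$$\|f_\ell\|_2^2\le2\|f1_{E^c}\|_2^2+C\Gamma e^{-p+o(p)}\le Cn^{-B}\Gamma .$$

Since $B$ is arbitrary, this contradicts Proposition 5.1.

### 6.3 The Third Range

Finally, assume $n<\Lambda^\delta$. Since $\|f_\ell\|_2^2\le\|f\|_1\|f_\ell\|_\infty$, it suffices to show that $\|f_\ell\|_\infty$ is uniformly negligible for $\ell\le L$. For $\ell\le\ell_0$, this follows from

$$\|f_\ell\|_\infty\le CD_\ell\Gamma\le C(6\Lambda^{-\delta'})^n.$$

Write $a\preceq b$ if $a\le\Lambda^{C'\delta n}b$ for large $n$, where $C'$ is absolute and independent of $\delta$. This notation absorbs $n^n$ and fixed powers of $\Lambda$. Thus $\Gamma\preceq\Lambda^{-n}$, and $j^n\preceq D_j\preceq j^n$ for $1\le j\le\Lambda^2$.

Fix $\theta_0$ and put

$$t_i=\langle y_i,\theta_0\rangle,\qquad b_j=\operatorname{avg}P_j(t_i)^2,\qquad F_j=\mathbb E[f(\theta)P_j(\langle\theta,\theta_0\rangle)].$$

Then $f_j(\theta_0)=D_jF_j$. For even $j\ge2$, Lemma 5.1 and (F1) give

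$$|F_j|\le C\Gamma,\qquad|F_j-h_ja_j|\le C(\Gamma b_j/D_j)^{1/2}. \tag{18}$$

Let $W=2\lceil\Lambda^{1/1000}\rceil$ and $\Delta=\Lambda^{-n}W^{-n/6}$. Below, $\ell$ and $\ell'$ are even and lie in $[\ell_0/2,2L]$, and "err" denotes any term of absolute value $\preceq\Delta$.

*Step 1: few rows are close to $\theta_0$.* By (F3) and (15), $b_j\preceq j^{-n}+\Lambda^{-n/2}$ for $j\le2L$. Inserting this in (18) gives

$$F_\ell=h_\ell a_\ell+\mathrm{err}. \tag{19}$$

Together with (N1) and $a_2=0$, it also gives

$$|a_i|\preceq\Lambda^{-2n/3}+(\Lambda i)^{-n/2}\qquad(2\le i\le2\Lambda^{2/3},\ i\text{ even}).$$

Apply (F3) again, bounding its coefficients by $\min\{1,(D_i/D_j)^{1/2}\}$. This improves the estimate to $b_j\preceq j^{-n}$ for $1\le j\le\Lambda^{2/3}$.

Bernstein's inequality gives $P_j(\cos x)\ge1-j^2x^2/2$. Choosing $j$ of order $\min\{1/r,\Lambda^{2/3}\}$, we conclude that

$$\operatorname{avg}1_{1-t_i^2\le r^2}\preceq r^n+\Lambda^{-2n/3}\qquad(0<r\le1). \tag{20}$$

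*Step 2: the sequence $a_\ell$ has no isolated peaks.* By Lemma A.1(iii),

$$|P_\ell(\cos x)|\preceq\min\{1,(\Lambda\sin x)^{-n/2}\}. \tag{21}$$

If $\sqrt{1-t_i^2}>W^{-1/3}$, then $t_i^W\le\Lambda^{-n}$. Sum over the remaining rows dyadically in $\sqrt{1-t_i^2}$, using (20) and (21). The result is

$$\operatorname{avg}|t_i^WP_\ell(t_i)|\preceq\Lambda^{-n/2}W^{-n/6}.$$

By (F3), $t^WP_\ell$ is a convex combination of the $P_{\ell+2j}$ with $|j|\le W/2$. The coefficient of $P_\ell$ is at least $1/(4W)$, because the transition probabilities are $1/2+O(n/\ell)$ and $nW=o(\ell)$. Since $|h_\ell|\preceq\Lambda^{-n/2}$,

$$|h_\ell a_\ell|\le4W|h_\ell|\max_{0<|j|\le W/2}|a_{\ell+2j}|+\mathrm{err}. \tag{22}$$

*Step 3: isolated small divisors occur nearby.* Fix an even $\ell\in[2\ell_0/3,3L/2]$. Dirichlet's theorem gives $1\le r\le7W^{26}$ such that $2r\varphi$ is within $W^{-26}$ of $2\pi\mathbb Z$. By (N2), its distance from $2\pi\mathbb Z$ is at least $(nr)^{-6}$. Adding $2r$ to $\ell$ at most $7(nr)^6$ times, we find $\ell'$ with

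$$|\ell'-\ell|\le\Lambda^{1/5},\qquad\operatorname{dist}\big((\ell'+n/2-1)\varphi-\chi,\ 2\pi\mathbb Z\big)\le W^{-26}.$$

For $0<|j|\le W/2$, (N2) also gives

$$|\cos\chi-\cos(\chi+2j\varphi)|=2|\sin j\varphi\,\sin(j\varphi+\chi)|\ge2W^{-24}.$$

Lemma A.1(iv) now implies $|1-S_{\ell'}|\le2W^{-2}|1-S_{\ell'+2j}|$. The absolute value of the other factor of $h_\ell$ in (4) changes by a factor $1+O(nW/\ell)$ over these indices. So $|h_{\ell'}|\le4W^{-2}|h_{\ell'+2j}|$.

Let $F^*$ be the maximum of $|F_j|$ over even $j$ with $|j-\ell|\le\Lambda^{2/5}$. By (19) and (22),

$$|F_{\ell'}|\le F^*/10+\mathrm{err}. \tag{23}$$

*Step 4: the sequence $F_j$ varies slowly.* Split the integral defining $F_j$ according to whether the angle $x$ between the lines through $\theta$ and $\theta_0$ exceeds $\Lambda^{-1/2}$. By (21), the larger angles contribute err.

For the smaller angles, use (F2). The logarithm of $\cos x+iu\sin x$ has nonpositive real part and modulus at most $2\Lambda^{-1/2}$. Their contribution therefore extends to real $j\ge0$, with $r$-th derivative at most $C\Gamma(2\Lambda^{-1/2})^r$.

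It follows that on $|j-\ell|\le\Lambda^{2/5}$, the sequence $F_j$ agrees up to err with a polynomial $Q$ of degree less than $3n$. Markov's polynomial inequality gives $\sup|Q'|\le9n^2\Lambda^{-2/5}\sup|Q|$ on this interval. Hence $\sup|Q|\le2F^*+\mathrm{err}$, and

$$|F_\ell-F_{\ell'}|\le F^*/10+\mathrm{err}.$$

Together with (23), this gives $|F_\ell|\le F^*/5+\mathrm{err}$.

Starting from any even $\ell\in[\ell_0,L]$, iterate this inequality $\lceil n\log\Lambda\rceil$ times. The indices move by $o(\ell_0)$, so they remain admissible. Using $|F_j|\le C\Gamma$ at the last step, we obtain $|F_\ell|\preceq\Delta$.

All bounds are uniform in $\theta_0$. Therefore

$$\|f_\ell\|_\infty\le\Lambda^{(C'\delta-1/6000)n}$$

for an absolute constant $C'$. Fix $\delta$ so that $C'\delta<1/12000$. The bound is then negligible, which contradicts Proposition 5.1 and proves Theorem 6.1. □

## 7 Connection to Breakdown Points and Neighborly Polytopes

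Define $\varepsilon_n$ by $\kappa_n(\varepsilon_n)=1/2$, and put $\varepsilon_n^*=\sup\{\varepsilon:\kappa_n^*(\varepsilon)<1/2\}$. By Proposition 3.1 and the construction in Corollary 3.1, $\varepsilon_{2K}^*$ is the best limiting breakdown point of the global minimizers of (1).

For $k\ge1$, a $k$-neighborly centrally symmetric polytope with $2M$ vertices and dimension $M-n$ exists exactly when some $X\in\mathbb R^{M\times n}$ has $\kappa(X,k/M)<1/2$ [10, Lemma 3.1]. Repeating rows shows that the largest such $k/M$ tends to $\varepsilon_n^*$ as $M\to\infty$. In this notation, Schneider's bound [9] is $\varepsilon_n^*\ge\varepsilon_n$.

**Theorem 7.1** *We have $\varepsilon_4^*>\varepsilon_4=0.2763\ldots$. On the other hand, for every $B>0$,*

$$0\le\varepsilon_n^*-\varepsilon_n=O(n^{-B}).$$

*Proof* The first claim follows from Example 4.1 and continuity.

Now take $\varepsilon=\varepsilon_n$, so that $\tau^2\to2\log2$. For fixed even $\ell\ge4$, the differential equation shows that

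$$S_\ell\to\mathrm{He}_{\ell-2}(\sqrt{2\log2})/\mathrm{He}_{\ell-2}(0),$$

where $\mathrm{He}_j$ is the Hermite polynomial. The limit is a nonconstant rational polynomial in $\log2$. By Lindemann's theorem it differs from $1$. Thus, for any fixed $J$, condition (N1) holds up to degree $J$ for some $\zeta>0$ and all large $n$.

Suppose that $\kappa(X,\varepsilon_n+n^{-B})<1/2$ along a sequence of designs with $n\to\infty$. Concavity of $T_\varepsilon$ in $\varepsilon$ gives $\kappa(X,\varepsilon_n)<(1-n^{-B})/2$. By Lemma 5.1, $\Gamma\ge cn^{-B}$.

Take $\Lambda=\log(1/\Gamma)$ and a fixed even $J=L>4B$. The hypotheses of Proposition 5.1 hold, and (14) contradicts its conclusion. □

## 8 Conclusions

We determined the exact optimal null space constant, and with it the best error constant of Proposition 3.1, for most outlier fractions in all large dimensions. The optimum is the spherical value. Yet in every dimension $n\ge3$, an arbitrarily small change of the fraction allows a better design.

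The results leave the number of rows unrestricted and give no practical value of $n_0$. They also do not decide whether $\varepsilon_n^*=\varepsilon_n$ for $n=3$ or for any given $n\ge5$. By Proposition 4.1, proving such an equality would require excluding resonances of every degree at one specific algebraic point.

## Appendix

**Lemma A.1** *Let $\ell\ge2$ be even and put $\bar\ell=\ell+n/2-1$. In (ii), (iii) and (v), let $n$ be large.*

*(i) $p_\ell(0)^2\ge1/\ell$.*

*(ii) On any fixed bounded interval, $y(z)=p_\ell(z/\sqrt n)$ satisfies $|y|+|y'|\le C\ell^2$.*

*(iii) $P_\ell(\cos x)^2\sin^{n-2}x\le(\ell+n)/D_\ell$ on $[0,\pi]$.*

*(iv) If $\eta=n^2/(\ell\cos^2\varphi)\le1$, then*

$$S_\ell\cos\chi=\cos\bar\ell\varphi+O(\eta),\qquad \bar\ell\cos^{n/2}\varphi\,\frac{P_\ell'(\sin\varphi)}{P_\ell''(0)}=\sin\bar\ell\varphi+O(\eta).$$

*(v) If $0<s\le1/2$ and $\lambda_\ell s^2\le n^2/10$, then $P_\ell(\cos s)\ge e^{-\lambda_\ell s^2/n}$.*

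*Proof* (i) We have $|P_\ell(0)|=\prod_{0\le i<\ell/2}(2i+1)/(n-1+2i)$. The lower bound on $D_\ell$ then gives $p_\ell(0)^2\ge\prod_{0\le i<\ell/2}(2i+1)/(2i+2)\ge1/\ell$.

(ii) We have $\mathbb Ey(Z)^2=1$ and $\mathbb E(1-Z^2/n)y'(Z)^2=\lambda_\ell/n\le\ell^2$. The differential equation bounds the local $L^2$ norm of $y''$ by $C\ell^2$. Now apply the one-dimensional Sobolev inequality.

(iii) The function $y=\sin^{(n-2)/2}x\,P_\ell(\cos x)$ vanishes at $0$ and $\pi$ and solves

$$y''+\Big(\bar\ell^2-\frac{(n-2)(n-4)}{4\sin^2x}\Big)y=0.$$

Hence $\int y'^2\le\bar\ell^2\int y^2$, and $\sup y^2\le\int|yy'|\le\bar\ell\int y^2\le\bar\ell/D_\ell$.

(iv) As functions of $\varphi$, the two left sides solve $y''+\bar\ell^2y=ay/\cos^2\varphi$, with $a=n(n+2)/4$ and $a=n(n-2)/4$, respectively. Their initial data at $0$ are those of $\cos\bar\ell\varphi$ and $\sin\bar\ell\varphi$. Variation of constants and Gronwall's inequality give the claim.

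(v) The function $w=-\frac{d}{dx}\log P_\ell(\cos x)$ solves $w'=w^2+\lambda_\ell-(n-2)w\cot x$, and $w\sim\lambda_\ell x/(n-1)$ near $0$. At a first point of $(0,s]$ where $w=2\lambda_\ell x/n$, this equation would give $w'<0$, which is impossible. So $w\le2\lambda_\ell x/n$, and integration proves the claim. □

**Lemma A.2** *For small $\zeta$ and large $n$, the set of $\tau\in I$ at which (N2) fails, or (N1) fails for some even $\ell\ge4$, has measure $O_I(\sqrt\zeta+n^{-3})$.*

*Proof* As a function of $\tau$, $S=S_\ell$ is a polynomial of degree $\ell$ satisfying

$$\Big(1-\frac{\tau^2}n\Big)S''=\Big(1-\frac1n\Big)\tau S'-\frac{\lambda_\ell-2n+2-2(n-1)\tan^2\varphi}{n}\,S.$$

The last fraction is at least $1$ for $\ell\ge4$.

For small $\eta$, the set $\{|S-1|\le\eta\}$ therefore splits into $O(\ell)$ intervals of two kinds. On the first kind $|S'|\ge\sqrt\eta$. On the second, $|S'|\le\sqrt\eta$ and $|S''|\ge1/4$. Each interval has length $O(\sqrt\eta)$. Taking $\eta=\zeta\ell^{-6}$ and summing over $\ell$ handles (N1).

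For (N2), use the variable $x=\sqrt n\varphi$, which is uniformly bi-Lipschitz in $\tau\in I$. The function $\chi$ converges in $C^2$ to $\chi_\infty(x)=\arccos e^{-x^2/4}$ on compact subsets of $(0,\infty)$. Since

$$\chi_\infty'(x)^2=\frac{x^2}{4(e^{x^2/2}-1)}$$

has negative derivative, we have $\chi''\le-c$ for large $n$.

Thus $j\varphi+\chi$ is uniformly concave in $x$, and its range has length $O(|j|)$. The set $\{|\sin(j\varphi+\chi)|\le\eta\}$ consequently has measure $O(|j|\sqrt\eta)$. The set $\{|\sin j\varphi|\le\eta\}$ has measure $O(\sqrt n\,\eta)$. Take $\eta=(n|j|)^{-6}$ and sum over $j\neq0$. □

## References

1. Akkaya, D., Pınar, M.Ç.: Minimizers of sparsity regularized Huber loss function. J. Optim. Theory Appl. **187**, 205–233 (2020)
2. Huber, P.J.: Robust estimation of a location parameter. Ann. Math. Stat. **35**, 73–101 (1964)
3. Ellis, S.P., Morgenthaler, S.: Leverage and breakdown in $L_1$ regression. J. Am. Stat. Assoc. **87**, 143–148 (1992)
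4. Mizera, I., Müller, C.H.: Breakdown points and variation exponents of robust M-estimators in linear models. Ann. Stat. **27**, 1164–1177 (1999)
5. Foucart, S., Rauhut, H.: A Mathematical Introduction to Compressive Sensing. Springer, New York (2013)
6. Dwork, C., McSherry, F., Talwar, K.: The price of privacy and the limits of LP decoding. In: Proc. STOC, pp. 85–94 (2007)
7. Karmalkar, S., Price, E.: Compressed sensing with adversarial sparse noise via L1 regression. arXiv:1809.08055 (2018)
8. McMullen, P., Shephard, G.C.: Diagrams for centrally symmetric polytopes. Mathematika **15**, 123–138 (1968)
9. Schneider, R.: Neighbourliness of centrally symmetric polytopes in high dimensions. Mathematika **22**, 176–181 (1975)
10. Linial, N., Novik, I.: How neighborly can a centrally symmetric polytope be? Discrete Comput. Geom. **36**, 273–281 (2006)
11. Novik, I.: A tale of centrally symmetric polytopes and spheres. arXiv:1711.09310 (2017)
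12. Forster, J.: A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci. **65**, 612–625 (2002)
13. Klartag, B.: On nearly radial marginals of high-dimensional probability measures. J. Eur. Math. Soc. **12**, 723–754 (2010)
14. Delsarte, P., Goethals, J.M., Seidel, J.J.: Spherical codes and designs. Geom. Dedicata **6**, 363–388 (1977)
15. Schneider, R.: Functions on a sphere with vanishing integrals over certain subspheres. J. Math. Anal. Appl. **26**, 381–384 (1969)
16. Rubin, B.: Generalized Minkowski–Funk transforms and small denominators on the sphere. Fract. Calc. Appl. Anal. **3**, 177–203 (2000)
17. Groemer, H.: Geometric Applications of Fourier Series and Spherical Harmonics. Cambridge University Press, Cambridge (1996)
18. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press, Cambridge (1997)
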